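# A Lasry–Lions regularization whose error is controlled by second differences

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — Let $f$ be a proper, quadratically minorized function on a Hilbert space, with values in $\mathbb R\cup\{+\infty\}$. Between the Lasry–Lions regularization $(f_\lambda)^\mu$ and $f$ we insert an explicit $C^{1,1}$ function which obeys the same second order bounds as $(f_\lambda)^\mu$. Its error at each point is bounded in terms of the second differences of $f$ around that point, with constants independent of the dimension. For $\mu=\lambda/2$ this bound is best possible, up to absolute factors in the error and in the Lipschitz constant of the gradient. We deduce pointwise rates of convergence and a Jackson inequality for the second modulus of smoothness. A version with Hölder derivatives holds in Banach spaces whose modulus of smoothness is of power type.

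*Key words:* Hilbert spaces, Lasry–Lions regularization, second differences, Jackson inequality, Zygmund class.

RÉSUMÉ. — Soit $f$ une fonction propre et quadratiquement minorée sur un espace de Hilbert. On intercale entre $(f_\lambda)^\mu$ et $f$ une fonction de classe $C^{1,1}$ qui vérifie les mêmes bornes du second ordre que $(f_\lambda)^\mu$. Son écart à $f$ est contrôlé en chaque point par les différences secondes de $f$, indépendamment de la dimension.

*Classification A.M.S.:* 41A65, 41A17, 49J52.

## 1. PRELIMINARIES

A regularization is judged by the smoothness it produces and by the error it costs. In $\mathbb R^n$, the error of convolution with an even kernel is governed by second differences, through constants which depend on $n$ (see [10]). In a Hilbert space $X$, the usual substitute for convolution is the method of Lasry and Lions [13], built on the envelopes
$$f_\lambda(x)=\inf_{u\in X}\Big(f(u)+\frac{\|x-u\|^2}{2\lambda}\Big),\qquad f^\mu(x)=\sup_{u\in X}\Big(f(u)-\frac{\|x-u\|^2}{2\mu}\Big).$$
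Attouch and Azé ([1], Theorems 4.1 and 4.2) showed that it applies to every proper quadratically minorized $f$. For small $0<\mu<\lambda$, the gradient of $(f_\lambda)^\mu$ is Lipschitz with constant $\max(1/\mu,1/(\lambda-\mu))$, and $(f_\lambda)^\mu$ converges from below to the lower semicontinuous hull of $f$. However,
$$f_\lambda\le (f_\lambda)^\mu\le f_{\lambda-\mu}\le f,\tag{1.1}$$
so the error is governed by first differences. Even an affine function with gradient $p$ is lowered by $(\lambda-\mu)\|p\|^2/2$.

The method has since been carried to Banach spaces by Strömberg [16], Cepedello Boiso [7] and Johanis [9], and to manifolds by Azagra and Ferrera [2]. Its first order error estimate underlies the interpolation theorem for Hölder spaces in [6]. Jackson type inequalities and uniform smoothing on balls were studied by Tsar'kov [17], [18]. Closest to our purpose is the triple envelope of Bernard [4]. It leaves $C^{1,1}$ functions unchanged when its parameter is small, but it does not stay below $f$ and does not preserve the infimum.

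We construct a function $R_{\lambda,\mu}f$ which has the regularity constants of [1] and satisfies $(f_\lambda)^\mu\le R_{\lambda,\mu}f\le f$ (Theorem 2.4). To describe its error, let $B(x,t)$ denote the closed ball and put
$$\omega(f;x,t)=\sup\Big\{\Big|f(y)+f(z)-2f\Big(\frac{y+z}2\Big)\Big| : y,z\in B(x,t)\Big\},$$
with the value $+\infty$ if $f$ is not finite on that ball. Our main result (Theorem 4.3) is that, wherever $f(x)$ is finite,
$$0\le f(x)-R_{\lambda,\mu}f(x)\le 2600\sup_{0<t\le r}\Big(\omega(f;x,t)-\frac{t^2}{2^{18}\lambda}\Big).\tag{1.2}$$
The radius $r=+\infty$ is always allowed. Any fixed $r>0$ is allowed once $\lambda$ is small, and for Lipschitz $f$ one may take $r$ of order $\lambda$. For $\mu=\lambda/2$, a converse inequality shows that only the numerical constants, which we have not optimized, can be improved (Corollary 4.4). The error becomes $o(\lambda)$ at points of Fréchet differentiability. It vanishes for small $\lambda$ at points where $f$ is affine up to a quadratic remainder.

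Section 2 contains the construction. The error is estimated in section 3 for weakly convex functions, and in section 4 in general, with the help of an inequality of Kalton [11] and Brudnyi and Kalton [5]. Section 5 deals with non Hilbertian norms.

Until section 5, $X$ is a nonzero real Hilbert space, separable or not, and we assume:

**(H)** *$f:X\to\mathbb R\cup\{+\infty\}$ is not identically $+\infty$, $f+\frac c2\|\cdot\|^2$ is bounded below for some $c\ge0$, and $0<\mu<\lambda$ with $\lambda c<1$. We write $\nu=\lambda-\mu$.*

Then $f_\lambda$ is finite. Affine functions are understood to be continuous, and $B(x,+\infty)=X$. We shall use the inequality
$$\frac{\|w-y\|^2}{2\lambda}\le\frac{\|w-x\|^2}{2\nu}+\frac{\|x-y\|^2}{2\mu},\tag{1.3}$$
which also gives the middle part of (1.1), and the following result.

PROPOSITION 1.1 ([1], Theorem 3.4). — *Suppose that $H+\frac1{2\lambda}\|\cdot\|^2$ is convex, lower semicontinuous and proper. Then $H_\nu$ is differentiable, the functions $H_\nu+\frac1{2\mu}\|\cdot\|^2$ and $\frac1{2\nu}\|\cdot\|^2-H_\nu$ are convex, and $DH_\nu$ is Lipschitz with constant $\max(1/\mu,1/\nu)$.*

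## 2. THE CORRECTED ENVELOPE

Where $f$ is nearly affine with gradient $p$, the envelope of index $\nu$ lowers it by about $\nu\|p\|^2/2$. We shall add this amount beforehand. The difficulty is to do so at all places and all scales at once without ever rising above $f$. Envelopes of paraboloids attached to affine jets are a familiar tool in extension problems (see [3]). Here the jets are only approximate, and they control $f$ from above only on a ball.

Set $\kappa=1/(256\lambda)$.

DEFINITION 2.1. — An *approximate tangent* of $f$ is a triple $T=(x,\ell,\varepsilon)$, where $x\in X$, $\varepsilon>0$ and $\ell$ is affine with gradient $p$, such that
$$f(y)\ge\ell(y)-\varepsilon-\kappa\|y-x\|^2\quad\text{for all }y\in X,\tag{2.1}$$
$$f(y)\le\ell(y)+\varepsilon+\kappa\|y-x\|^2\quad\text{for all }y\in B(x,\|p\|/\kappa).\tag{2.2}$$

To such a triple we attach the functions
$$e_T(z)=\varepsilon+2\kappa\|z-x\|^2,\qquad Q_T(w)=\ell(w)+\frac\nu2\|p\|^2-64\,e_T(w+\nu p).$$
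The *corrected envelope* of $f$ is
$$R_{\lambda,\mu}f=H_\nu,\qquad\text{where}\quad H=\max\Big((f_\lambda)^\lambda,\ \sup_TQ_T\Big)$$
and $T$ ranges over all approximate tangents. For all $y,z\in X$ we have
$$\varepsilon+\kappa\|y-x\|^2\le e_T(z)+2\kappa\|y-z\|^2,\qquad e_T(y)\le2e_T(z)+4\kappa\|y-z\|^2.\tag{2.3}$$

LEMMA 2.2. — *For every approximate tangent $T$ and all $z,v\in X$,*
$$Q_T(z-\nu v)+\frac\nu2\|v\|^2\le f(z)+\nu\|p-v\|^2-31\,e_T(z).$$
*In particular, $Q_T(z)>f(z)$ implies $31\,e_T(z)<\nu\|p\|^2$.*

*Proof.* — Expanding the square gives
$$Q_T(z-\nu v)+\frac\nu2\|v\|^2=\ell(z)+\frac\nu2\|p-v\|^2-64\,e_T\big(z+\nu(p-v)\big).\tag{2.4}$$
By (2.1), $\ell(z)\le f(z)+e_T(z)$. By (2.3) and $128\kappa\nu\le\frac12$,
$$64\,e_T\big(z+\nu(p-v)\big)\ge32\,e_T(z)-\frac\nu2\|p-v\|^2.$$
This proves the inequality. The last assertion is the case $v=0$. ■

We say that $T$ is *accurate at $z$* if $e_T(z)\le\nu\|p\|^2$. Tangents which are accurate at the same point have nearly the same gradient.

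LEMMA 2.3. — *Let $z\in X$.*

a) *If $T$ is accurate at $z$, then $|f(y)-\ell(y)|\le e_T(z)+2\kappa\|y-z\|^2$ on $B(z,\|p\|/(2\kappa))$.*

b) *If $T$ and $T'$ are accurate at $z$, then $4\nu\|p-p'\|^2\le\max(e_T(z),e_{T'}(z))$.*

c) *There is $v\in X$ such that $4\nu\|p-v\|^2\le e_T(z)$ for every $T$ accurate at $z$.*

*Proof.* — a) From $2\kappa\|z-x\|^2\le\nu\|p\|^2$ we get $\|z-x\|\le\|p\|/(2\kappa)$. Thus (2.1) and (2.2) both hold on the ball in question, and we apply (2.3).

b) We may suppose that $m=e_T(z)\ge e_{T'}(z)$. Put $s=(m/\kappa)^{1/2}$. Since $m\le\nu\|p\|^2$, we have $s\le\|p\|/(2\kappa)$. On $B(z,s)$, part a) gives $f\le\ell+3m$, while (2.1) and (2.3) give $\ell'\le f+3m$. Hence $\ell'-\ell\le6m$ on this ball.

At the center, part a) applied to both tangents gives $\ell'(z)-\ell(z)\ge-2m$. Therefore $s\|p'-p\|\le8m$, and $4\nu\|p'-p\|^2\le256\kappa\nu m\le m$.

c) Each tangent accurate at $z$ confines $v$ to a closed ball. Given finitely many of them, part b) shows that the gradient of one with the least value of $e_T(z)$ lies in all the corresponding balls. We conclude by weak compactness. ■

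THEOREM 2.4. — Regularization: *Assume* (H) *and let $g=R_{\lambda,\mu}f$.*

a) *The functions $g+\frac1{2\mu}\|\cdot\|^2$ and $\frac1{2(\lambda-\mu)}\|\cdot\|^2-g$ are convex, and $g$ is differentiable with a $\max(1/\mu,1/(\lambda-\mu))$-Lipschitz gradient.*

b) $(f_\lambda)^\mu\le g\le f$.

c) *For every approximate tangent $(x,\ell,\varepsilon)$, one has $f(x)-g(x)\le65\varepsilon$.*

*Proof.* — We first show that $g\le f$. Observe that $(f_\lambda)^\lambda\le f$, and fix $z$ with $f(z)<+\infty$. If $Q_T(z)\le f(z)$ for all $T$, then $g(z)\le H(z)\le f(z)$.

Otherwise choose $T_0$, with affine part $\ell_0$ and gradient $p_0$, such that $Q_{T_0}(z)>f(z)$. Put $N=\nu\|p_0\|^2$. By Lemma 2.2, $e_{T_0}(z)\le N/31$, so $T_0$ is accurate at $z$. Take $v$ from Lemma 2.3 c) and set $w=z-\nu v$. Then
$$\nu\|v-p_0\|^2\le\frac N{124},\qquad\nu\|v\|^2\le2N,\qquad2\kappa\|w-z\|^2\le\frac N{64}.$$
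It suffices to prove that
$$H(w)+\frac\nu2\|v\|^2\le f(z),\tag{2.5}$$
because the left side majorizes $g(z)$.

The point $w$ belongs to $B(z,\|p_0\|/(2\kappa))$. Lemma 2.3 a), used at $w$ and at $z$, gives
$$\begin{aligned}f(w)+\frac\nu2\|v\|^2&\le f(z)+2e_{T_0}(z)+\frac N{64}-\nu\langle p_0,v\rangle+\frac\nu2\|v\|^2\\&\le f(z)+\Big(\frac2{31}+\frac1{64}+\frac1{248}-\frac12\Big)N\le f(z).\end{aligned}$$
This settles, in (2.5), the contribution of $(f_\lambda)^\lambda$ and of every $T$ with $Q_T(w)\le f(w)$.

Now let $T$ satisfy $Q_T(w)>f(w)$. By Lemma 2.2, $e_T(w)\le\nu\|p\|^2/31$. By (2.3), $e_{T_0}(w)\le2N/31+N/32\le N$. Both tangents are thus accurate at $w$, and Lemma 2.3 b) gives
$$2\|p-p_0\|\le\max(\|p\|,\|p_0\|).$$
It follows that $\|p_0\|\le2\|p\|$. Using (2.3) again,
$$e_T(z)\le2e_T(w)+\frac N{32}\le\Big(\frac2{31}+\frac18\Big)\nu\|p\|^2.$$
So $T$ is accurate at $z$, and the choice of $v$ gives $4\nu\|p-v\|^2\le e_T(z)$. Lemma 2.2 now yields $Q_T(w)+\frac\nu2\|v\|^2\le f(z)$. This proves (2.5), and hence $g\le f$.

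Since $128\kappa=1/(2\lambda)$, the function $H+\frac1{2\lambda}\|\cdot\|^2$ is the supremum of a nonempty family of affine functions. It is proper because $H_\nu\le f$. Part a) therefore follows from Proposition 1.1.

For every $y$ we have $H\ge f_\lambda(y)-\|\cdot-y\|^2/(2\lambda)$. By (1.3), $g(x)\ge f_\lambda(y)-\|x-y\|^2/(2\mu)$ for all $x$ and $y$, which completes b).

Finally, let $T=(x,\ell,\varepsilon)$. For $z=x$, the right side of (2.4) equals
$$\ell(x)-64\varepsilon+\frac\nu2\Big(1-\frac\nu\lambda\Big)\|p-v\|^2.$$
Taking the infimum over $v$ gives $g(x)\ge\ell(x)-64\varepsilon\ge f(x)-65\varepsilon$. ■

*Remark 2.5.* — Being continuous, $g$ lies between $(f_\lambda)^\mu$ and the lower semicontinuous hull of $f$. It therefore converges to this hull as $\lambda\to0$, pointwise and in the epigraphical sense. For lower semicontinuous $f$, it has the same infimum and the same minimizers as $f$. These facts follow from the corresponding ones for $(f_\lambda)^\mu$ ([1], section 4).

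## 3. THE WEAKLY CONVEX CASE

A subgradient supplies (2.1) directly, and then only the differences centered at $x$ matter.

PROPOSITION 3.1. — *Assume* (H)*. Let $f(x)$ be finite and let $p$ satisfy*
$$f(y)\ge f(x)+\langle p,y-x\rangle-\frac\kappa2\|y-x\|^2\quad\text{for all }y,$$
*as every $p\in\partial f(x)$ does when $f+\frac\kappa2\|\cdot\|^2$ is convex. Then*
$$f(x)-R_{\lambda,\mu}f(x)\le65\sup_{\|h\|\le\|p\|/\kappa}\Big(f(x+h)+f(x-h)-2f(x)-\frac\kappa2\|h\|^2\Big).$$

*Proof.* — Let $\varepsilon$ be a real number exceeding the supremum, and let $\ell=f(x)+\langle p,\cdot-x\rangle$. For $\|h\|\le\|p\|/\kappa$,
$$f(x+h)\le2f(x)-f(x-h)+\varepsilon+\frac\kappa2\|h\|^2\le\ell(x+h)+\varepsilon+\kappa\|h\|^2.$$
So $(x,\ell,\varepsilon)$ is an approximate tangent, and Theorem 2.4 c) applies. ■

*Example 3.2.* — Take $f(x)=|x|$ on $\mathbb R$. Then $(f_\lambda)^\mu(x)=|x|-\nu/2$ for $|x|\ge\nu$, whereas $R_{\lambda,\mu}f(x)=|x|$ for $|x|\ge256\lambda$.

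This gain has a price. A convex or 1-Lipschitz minorant of $f$ which touches it on both sides of $0$ coincides with it near $0$. Hence no differentiable minorant with this accuracy can preserve convexity or the exact Lipschitz constant.

*Remark 3.3.* — Without a subgradient, centered differences are not enough. For $f(x)=\operatorname{sign}(x)\sqrt{|x|}$ they all vanish at $0$, yet no differentiable minorant touches $f$ there.

## 4. THE GENERAL CASE

We must now produce affine functions from second differences, with no loss depending on the dimension. The next lemma is due in substance to Kalton [11] and to Brudnyi and Kalton [5], who proved that the second Whitney constants of Euclidean balls are bounded. We give a short proof along their lines, since our functions need not be continuous.

LEMMA 4.1. — *Let $f$ be bounded below on $B(x,t)$, with $\omega=\omega(f;x,t)<+\infty$. There is an affine function $\ell$ such that $|f-\ell|\le19\omega$ on $B(x,t)$.*

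*Proof.* — We may assume that the ball is $B=B(0,1)$ and that $f(0)=0$. Since $|f(y)+f(-y)|\le\omega$, the function $f$ is bounded on $B$.

For a unit vector $u$, the function $d(s)=f(su)-sf(u)$ vanishes at both ends of $[0,1]$. Every point of $[0,1]$ is the midpoint of an end and of a point of $[0,1]$. So $2\sup|d|\le\sup|d|+\omega$, that is, $|d|\le\omega$.

Define an odd homogeneous function on $X$ by
$$\varphi(su)=\tfrac s2\big(f(u)-f(-u)\big)\qquad(s\ge0,\ \|u\|=1).$$
Then $|f-\varphi|\le\frac32\omega$ on $B$, so the second differences of $\varphi$ on $B$ are at most $7\omega$ in absolute value. By homogeneity,
$$|\varphi(y+z)-\varphi(y)-\varphi(z)|\le7\omega\max(\|y\|,\|z\|)\qquad(y,z\in X).\tag{4.1}$$

Let $Z$ be a random vector with mean zero and finitely many values, all in $B$. Let $S_n$ be a sum of $2^n$ independent copies of $Z$, and put $m_n=2^{-n}E\varphi(S_n)$. We have $E\|S_n\|^2\le2^n$, and $|\varphi|$ is at most a multiple of the norm, so $m_n\to0$. Splitting $S_{n+1}$ into two halves, (4.1) gives
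$$|m_{n+1}-m_n|\le7\omega\,2^{-(n+1)/2}.$$
Therefore $|E\varphi(Z)|=|m_0|\le7\omega/(\sqrt2-1)\le17\omega$.

It follows that the convex envelope of $\varphi$ on $B$ is at least $-17\omega$ at the origin. This envelope is bounded, so it has a subgradient $p$ there. Hence $\varphi\ge\langle p,\cdot\rangle-17\omega$ on $B$. Since $\varphi$ is odd, $|\varphi-\langle p,\cdot\rangle|\le17\omega$ on $B$. We take $\ell=\langle p,\cdot\rangle$. ■

From now on $0<r\le+\infty$, and the variable $t$ takes finite values only.

LEMMA 4.2. — *Let $f$ be bounded below on bounded sets, and let $\delta,b>0$. If $\omega(f;x,t)\le\delta+bt^2$ for $0<t\le r$, there is an affine function $\ell$ such that*
$$|f(y)-\ell(y)|\le40\delta+1000\,b\|y-x\|^2\quad\text{on }B(x,r).$$

*Proof.* — Put $\tau=(\delta/b)^{1/2}$ and $t_j=\min(2^j\tau,r)$ for $j\ge0$. Lemma 4.1 gives affine functions $\ell_j$ with $|f-\ell_j|\le38\cdot4^j\delta$ on $B(x,t_j)$. We take $\ell=\ell_0$, which has the required property on $B(x,t_0)$.

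Let $y\in B(x,r)$ satisfy $2^{n-1}\tau<\|y-x\|\le2^n\tau$, where $n\ge1$. For $j<n$ we have $t_j=2^j\tau$, and $|\ell_{j+1}-\ell_j|\le190\cdot4^j\delta$ on $B(x,t_j)$. This difference is affine, so at $y$ it is at most $2^{n-j}$ times that bound. Consequently
$$|f(y)-\ell_0(y)|\le38\cdot4^n\delta+190\,\delta\sum_{j<n}2^{n+j}\le228\cdot4^n\delta\le912\,b\|y-x\|^2.\quad■$$

THEOREM 4.3. — Approximation: *Assume* (H) *and put $b=2^{-18}/\lambda$. Let $f(x)$ be finite. Let $r=+\infty$, or let $r>0$ satisfy*
$$f(y)\ge f(x)-b\big(r^2+\|y-x\|^2\big)\quad\text{for all }y\in X.\tag{4.2}$$
*Then*
$$0\le f(x)-R_{\lambda,\mu}f(x)\le2600\sup_{0<t\le r}\big(\omega(f;x,t)-bt^2\big).$$

*Proof.* — The supremum is nonnegative, and we may assume it finite. Let $\delta$ exceed it. By Theorem 2.4 c), it is enough to find an approximate tangent with center $x$ and $\varepsilon=40\delta$. Note that $\kappa=1024\,b$.

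Let $\ell$, with gradient $p$, be given by Lemma 4.2. If $r=+\infty$, then $(x,\ell,40\delta)$ is an approximate tangent. If $br^2\le40\delta$, we use the constant function $f(x)$ instead of $\ell$. Then (2.1) follows from (4.2), and (2.2) concerns only $y=x$.

There remains the case $40\delta<br^2<+\infty$. Choose $y$ with $\|y-x\|=r$ and $\langle p,y-x\rangle=-r\|p\|$. By (4.2) and the choice of $\ell$,
$$f(x)-2br^2\le f(y)\le f(x)-r\|p\|+1002\,br^2.$$
Hence $\|p\|\le1004\,br\le\kappa r$. So the ball in (2.2) lies in $B(x,r)$, and (2.2) holds. Inequality (2.1) holds on $B(x,r)$ as well. If $s=\|y-x\|>r$, then
$$f(y)\ge f(x)-2bs^2\ge\ell(y)-40\delta-\|p\|s-2bs^2\ge\ell(y)-40\delta-1006\,bs^2,$$
which is (2.1) outside that ball. ■

By the growth assumption, (4.2) holds for given $x$ and $r$ as soon as $\lambda$ is small. If $f$ is $L$-Lipschitz with $L>0$, it holds at every point with $r=L/(2b)$.

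COROLLARY 4.4. — Optimality: *Keep the hypotheses of Theorem 4.3, and let $u:X\to\mathbb R$ have an $M$-Lipschitz gradient on $B(x,r)$. Then*
$$\sup_{0<t\le r}\big(\omega(f;x,t)-Mt^2\big)\le4\sup_{B(x,r)}|f-u|.$$
*In particular, if $M\le b$, then $f(x)-R_{\lambda,\mu}f(x)\le10400\sup_{B(x,r)}|f-u|$.*

*Proof.* — Write $f=u+(f-u)$ and use $\omega(u;x,t)\le Mt^2$. ■

For $\mu=\lambda/2$, the gradient of $R_{\lambda,\mu}f$ is $2^{19}b$-Lipschitz. Up to absolute factors, this single minorant therefore matches the best local $C^{1,1}$ approximation of $f$ around every point at once, on the balls allowed by (4.2).

COROLLARY 4.5. — *Let $f$ be as in* (H) *and finite at $x$. As $\lambda\to0$, uniformly in $\mu\in(0,\lambda)$, the error $f(x)-R_{\lambda,\mu}f(x)$ is*

a) *$O(\lambda^{s/(2-s)})$, if $\omega(f;x,t)=O(t^s)$ as $t\to0$, with $0<s<2$;*

b) *$o(\lambda)$, if $\omega(f;x,t)=o(t)$, and in particular if $f$ is Fréchet differentiable at $x$;*

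c) *zero for small $\lambda$, if $\omega(f;x,t)=O(t^2)$, and in particular if $f(y)=\ell(y)+O(\|y-x\|^2)$ near $x$ with $\ell$ affine.*

*Proof.* — Choose a finite $r$ such that $\omega(f;x,t)\le Lt^s$ for $t\le r$. For small $\lambda$, (4.2) holds. The supremum in Theorem 4.3 is at most $L(L/b)^{s/(2-s)}$ when $s<2$. It is zero when $s=2$ and $b\ge L$. In b) we take $s=1$ and $L$ arbitrarily small. ■

For instance, Alexandrov's theorem puts almost every point in case c) when $f$ is a finite convex function on $\mathbb R^n$. By contrast, (1.1) shows that the error of $(f_\lambda)^{\lambda/2}$ at a point of differentiability is at least $\lambda\|Df(x)\|^2/4-o(\lambda)$.

We turn to the uniform estimate. Put
$$\omega_2(f,t)=\sup\{|f(x+h)+f(x-h)-2f(x)|:x\in X,\ \|h\|\le t\}.$$

COROLLARY 4.6. — Jackson inequality: *Let $f:X\to\mathbb R$ be bounded below on bounded sets, and let $t>0$ with $\omega_2(f,t)<+\infty$. There is a $C^{1,1}$ function $g$ such that*
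$$0\le f-g\le5200\,\omega_2(f,t),\qquad\operatorname{Lip}(Dg)\le2^{20}t^{-2}\omega_2(f,t).$$
*Consequently*
$$\tfrac14\,\omega_2(f,t)\le\inf_{u\in C^{1,1}}\big(\|f-u\|_\infty+t^2\operatorname{Lip}(Du)\big)\le2^{21}\omega_2(f,t).$$

*Proof.* — Put $w=\omega_2(f,t)$. Since $\omega_2(f,nt)\le n^2w$ for positive integers $n$, we have $\omega(f;x,s)\le2w+2ws^2/t^2$ for all $x$ and $s$. If $w=0$, Lemma 4.1 shows that $f$ is affine, and we take $g=f$.

Otherwise set $b=2w/t^2$, $\lambda=2^{-18}/b$ and $\mu=\lambda/2$. By Lemma 4.2, (H) holds with $c=2048\,b$. Theorems 2.4 and 4.3, with $r=+\infty$, show that $g=R_{\lambda,\mu}f$ has the required properties. The lower bound on the infimum is obtained as in Corollary 4.4. ■

*Remark 4.7.* — a) Among functions bounded below on bounded sets, the Zygmund condition $\sup_t\omega_2(f,t)/t<+\infty$ thus characterizes those which, for all $M>0$, are within uniform distance $O(1/M)$ of a function with $M$-Lipschitz gradient. The uncorrected envelope $(f_\lambda)^{\lambda/2}$ misses this rate already on $\mathbb R$. For the Zygmund function $f(x)=x\log|x|$, testing at $u=\nu\log(1/\nu)$ gives
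$$f(0)-f_\nu(0)\ge\big(\tfrac12-o(1)\big)\nu\log^2(1/\nu).$$

b) Corollary 4.6 can also be obtained by combining Lemma 4.2 with the pinching property of Bernard's operator [4] and subtracting a constant. We have not compared this corollary in detail with [17], [18]. The contribution claimed here is the local, pointwise estimate (1.2), together with the properties in Theorem 2.4, for functions which may take infinite values.

c) Corollary 4.6 has no dimension-free analogue of order three. This reflects the obstruction found by Nemirovskii and Semenov [14], and can be checked as follows.

On $\mathbb R^n$, the function $f(x)=\frac1n\sum_i\cos(\sqrt n\,x_i)$ has a 1-Lipschitz gradient. Its third differences of step at most $t$ are therefore bounded by $2t^2$. Put $h=\pi/\sqrt n$. Let $Y$ have independent coordinates equal to $0,2h$ with probabilities $\frac14,\frac34$. Let $Y'$ have independent coordinates equal to $h,3h$ with probabilities $\frac34,\frac14$. Then $f(Y)=1$ and $f(Y')=-1$.

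If $D^2u$ is $M$-Lipschitz, changing the law of one coordinate changes the mean of $u$ by at most $Mh^3/4$. Hence
$$2\le2\|f-u\|_\infty+\frac{\pi^3M}{4\sqrt n}.$$
So $\|f-u\|_\infty\le\frac12$ forces $M\ge4\sqrt n/\pi^3$.

## 5. EXTENSION TO NON HILBERTIAN NORMS

Let $X$ now be a nonzero Banach space, let $1<\alpha\le2$, and put $k=\|\cdot\|^\alpha$. Assume that $k$ is differentiable and that, for some $K\ge1$,
$$k(y+h)\le k(y)+\langle Dk(y),h\rangle+Kk(h)\qquad(y,h\in X).\tag{5.1}$$
This means that the modulus of smoothness is of power type $\alpha$ (see [19]). Such a space is reflexive, and every superreflexive space has an equivalent norm of this kind for some $\alpha$ [15].

Proposition 1.1 is replaced by an insertion lemma of Kryštof [12], whose proof we recall. Say that $u:X\to\mathbb R$ is *$L$-paraconvex* if
$$u(sy+(1-s)z)\le su(y)+(1-s)u(z)+Ls(1-s)k(y-z)\qquad(y,z\in X,\ 0\le s\le1).$$
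This property is stable under translations, convex combinations and finite-valued suprema. By (5.1), $-k$ is $2K$-paraconvex.

LEMMA 5.1. — *Let $u\le\bar u$ be bounded on bounded sets, with $u$ and $-\bar u$ both $L$-paraconvex. There is a differentiable $g$ such that $u\le g\le\bar u$ and $\|Dg(x)-Dg(y)\|\le6L\|x-y\|^{\alpha-1}$.*

*Proof.* — Let $g$ be the largest $L$-paraconvex minorant of $\bar u$. If $sh+(1-s)h'=0$, the function
$$sg(\cdot+h)+(1-s)g(\cdot+h')-Ls(1-s)k(h-h')$$
is another such minorant, hence is at most $g$. So $-g$ is $L$-paraconvex too. In particular,
$$\Big|\frac{g(x+sh)-g(x)}s-\big(g(x+h)-g(x)\big)\Big|\le Lk(h)\qquad(0<s\le1).$$

Applied to small multiples of $h$, this shows that the directional derivative $g'(x;h)$ exists. It also gives
$$|g(x+h)-g(x)-g'(x;h)|\le Lk(h).$$
The midpoint inequalities for $\pm g$ make $g'(x;\cdot)$ additive, and it is bounded on the unit ball. It is therefore a Fréchet derivative. Comparing the expansions for the pairs $(x,y)$, $(x,y+h)$ and $(y,y+h)$, with $\|h\|=\|x-y\|$, gives the Hölder estimate. ■

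THEOREM 5.2. — *Assume* (5.1)*. There are $a,C>0$, depending only on $\alpha$ and $K$, with the following property. Let $M>0$, and let $f:X\to\mathbb R\cup\{+\infty\}$ be proper, with $f+\frac M4k$ bounded below. Then there is a differentiable $g$ such that*
$$\inf_z\Big(f(z)+\frac M2k(\cdot-z)\Big)\le g\le f,\qquad\|Dg(x)-Dg(y)\|\le CM\|x-y\|^{\alpha-1}.$$
*Moreover, if $f(x)$ is finite, and if $r=+\infty$ or $f\ge f(x)-aM(r^\alpha+k(\cdot-x))$, then*
$$f(x)-g(x)\le C\sup_{0<t\le r}\big(\omega(f;x,t)-aMt^\alpha\big).$$

*Proof.* — Dividing $f$ by $M$, we assume $M=1$. Let $\beta=\alpha/(\alpha-1)$ and $\kappa=1/(8A)$, where $A$ will be large. The symbol $o(\cdot)$ refers to $A\to\infty$, with bounds depending only on $\alpha$.

*Step 1: tangents.* Define approximate tangents and $e_T$ as in section 2, with $k$ in place of $\|\cdot\|^2$, and with (2.2) required for $\kappa\|y-x\|^{\alpha-1}\le\|p\|$. Since $k(y+z)\le2k(y)+2k(z)$, (2.3) remains true. Put
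$$q_T=\ell-A\varepsilon-k(\cdot-x).$$
For $y,z\in X$ and $v\in X^*$ we have
$$A\,e_T(z)\le A\varepsilon+k(y-x)+\tfrac12k(y-z),\qquad\langle p-v,y-z\rangle\le\tfrac12k(y-z)+2^\beta\|p-v\|^\beta.$$
Together with $\ell(z)\le f(z)+e_T(z)$, these give
$$q_T(y)\le f(z)+\langle v,y-z\rangle+k(y-z)+2^\beta\|p-v\|^\beta-(A-1)e_T(z).\tag{5.2}$$
Call $T$ *active at $z$* if the inequality $q_T\le f(z)+k(\cdot-z)$ fails somewhere. Taking $v=0$ in (5.2), we see that then $e_T(z)=o(\|p\|^\beta)$.

Call $T$ *accurate at $z$* if $e_T(z)\le\|p\|^\beta$. In that case $\|z-x\|\le\rho$, where $\rho=\kappa^{-1/\alpha}\|p\|^{\beta-1}$. For large $A$,
$$\kappa(2\rho)^{\alpha-1}\le2\kappa^{1/\alpha}\|p\|\le\|p\|,$$
so $|f-\ell|\le e_T(z)+2\kappa k(\cdot-z)$ on $B(z,\rho)$. For two tangents accurate at $z$, the proof of Lemma 2.3 b), with $s=(m/\kappa)^{1/\alpha}\le\rho$, again gives $s\|p-p'\|\le8m$. That is,
$$\|p-p'\|\le8\kappa^{1/\alpha}\max(e_T(z),e_{T'}(z))^{1/\beta}.\tag{5.3}$$

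*Step 2: a majorant at each point.* The function $f_*=\inf_z(f(z)+\frac12k(\cdot-z))$ is finite. Put
$$u_0=\sup_x\big(f_*(x)-k(\cdot-x)\big),\qquad u=\max\big(u_0,\sup_Tq_T\big).$$
Then $f_*\le u_0\le f(z)+k(\cdot-z)$ for every $z$. We claim that, whenever $f(z)$ is finite, there is $v\in X^*$ such that
$$u\le P_z:=f(z)+\langle v,\cdot-z\rangle+Kk(\cdot-z).$$

If no tangent is active at $z$, take $v=0$. Otherwise let $T_0$ be active at $z$. By (5.3) and weak* compactness, as in Lemma 2.3 c), choose $v$ such that
$$\|p-v\|\le8\kappa^{1/\alpha}e_T(z)^{1/\beta}\quad\text{for every }T\text{ accurate at }z.\tag{5.4}$$
In particular $\|v-p_0\|=o(\|p_0\|)$. By reflexivity, $\langle v,\cdot\rangle-k$ has a maximizer $h$. It satisfies $Dk(h)=v$, $\langle v,h\rangle=\alpha k(h)$ and $k(h)=(\|v\|/\alpha)^\beta$.

Set $w=z-h$. For large $A$, this point lies in the ball $B(z,\rho)$ associated with $T_0$, and
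$$\begin{aligned}f(w)+k(h)&\le f(z)+2e_{T_0}(z)-\langle p_0,h\rangle+(1+2\kappa)k(h)\\&=f(z)-(\alpha-1-o(1))k(h)\le f(z).\end{aligned}$$
By (5.1), $f(w)+k(\cdot-w)\le P_z$. Hence $P_z$ majorizes $u_0$, and it majorizes $q_T$ whenever $T$ is not active at $w$.

Suppose that $T$ is active at $w$. Since
$$e_{T_0}(w)\le2e_{T_0}(z)+4\kappa k(h)=o(\|p_0\|^\beta),$$
both $T$ and $T_0$ are accurate at $w$ for large $A$. Then (5.3) gives $\|p_0\|\le2\|p\|$, and therefore
$$e_T(z)\le2e_T(w)+4\kappa k(h)=o(\|p\|^\beta).$$
So $T$ is accurate at $z$, and (5.2) and (5.4) give $q_T\le P_z$ for large $A$. This proves the claim. We now fix such an $A$.

*Step 3: insertion.* Let $\bar u=\inf_zP_z$, the infimum being over the points where $f$ is finite. Then $u\le\bar u\le f$. The functions $u$ and $-\bar u$ are $2K^2$-paraconvex and bounded on bounded sets. Lemma 5.1 gives a function $g$ with the stated regularity and with $f_*\le g\le f$. Since $g\ge q_T$, we also have $f(x)-g(x)\le(A+1)\varepsilon$ for every approximate tangent $(x,\ell,\varepsilon)$.

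*Step 4: second differences.* In the proof of Lemma 4.1, inequality (5.1) gives $Ek(S_n)\le K2^n$. Thus $m_n\to0$ still holds, and
$$|m_{n+1}-m_n|\le7\omega\,2^{-n-1}(K2^{n+1})^{1/\alpha},$$
which is summable. So that lemma holds with a constant depending on $\alpha$ and $K$.

In the proof of Lemma 4.2, take $\tau=(\delta/a)^{1/\alpha}$, replace $4^j$ by $2^{\alpha j}$, and use $\sum_{j<n}2^{\alpha j}2^{n-j}\le2^{\alpha n}/(2^{\alpha-1}-1)$. If $\omega(f;x,t)\le\delta+at^\alpha$ for $t\le r$, we obtain an affine $\ell$ with
$$|f-\ell|\le C_1\big(\delta+a\,k(\cdot-x)\big)\quad\text{on }B(x,r),$$
where $C_1$ depends only on $\alpha$ and $K$.

Choose $a=\kappa/(C_1+6)$. If $r=+\infty$, then $(x,\ell,C_1\delta)$ is an approximate tangent. If $ar^\alpha\le C_1\delta$, the same holds with the constant $f(x)$ in place of $\ell$.

In the remaining case, comparison on the sphere of radius $r$, as in Theorem 4.3, gives $\|p\|\le(C_1+4)ar^{\alpha-1}$. So the upper inequality is required only inside $B(x,r)$, where it holds. Outside that ball,
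$$f\ge\ell-C_1\delta-(C_1+6)a\,k(\cdot-x).$$
Again $(x,\ell,C_1\delta)$ is an approximate tangent. In every case $f(x)-g(x)\le(A+1)C_1\delta$, and we let $\delta$ decrease to the supremum in the statement. ■

*Remark 5.3.* — Up to renorming, assumption (5.1) is necessary. For $f=\min(\|\cdot\|,1)$ and large $M$, the conclusion yields a bump function with $(\alpha-1)$-Hölder derivative. A space with such a bump has an equivalent norm whose modulus of smoothness is of power type $\alpha$ ([8], section V.3).
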